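# FINITE DETERMINING SETS OF SCENARIOS FOR ANALYTIC MINIMAX OPTIMAL CONTROL PROBLEMS WITH MIXED EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax control problems in which one control must satisfy a mixed equality constraint for every value of an uncertain parameter. Let the system have $n$ states and $k$ controls, let the data be real analytic, and let the parameter range over a set of positive measure in a connected open set. We prove that, for almost every choice of $k(n+1)+1$ parameter values, every analytic control that satisfies the constraint at these values satisfies it at all values. No rank condition is assumed, and the number cannot be lowered. For piecewise analytic controls, $2k(n+1)+2$ values suffice under an observability condition on each scenario, which cannot be omitted. For analytic systems in triangular observability form, with an arbitrary parameter set, finitely many values suffice for all measurable controls, given bounds on controls and states. We deduce a maximum principle for smooth free-endpoint problems with infinitely many scenarios. It assumes regularity of one finite differential-algebraic system and a Mangasarian–Fromovitz condition for the inequality constraints.

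**Mathematics Subject Classification.** 49K35, 49K15, 93B07, 32B20.

*Keywords and phrases:* Minimax optimal control; mixed constraints; scenario reduction; subanalytic sets; maximum principle.

## 1. INTRODUCTION

This paper concerns the problem

$$
(PR)\quad\left\{\begin{array}{l}
\text{Minimize }\ \max_{\alpha\in\mathcal A} g(x(T,\alpha),\alpha)\\
\text{over } u:[0,T]\to\mathbb R^k \text{ such that, for each }\alpha\in\mathcal A\text{ and a.e. }t,\\
\dot x(t,\alpha)=f(t,x(t,\alpha),u(t),\alpha),\qquad x(0,\alpha)=x_0(\alpha),\\
b(t,x(t,\alpha),u(t),\alpha)=0,\\
l(t,x(t,\alpha),u(t),\alpha)\le 0.
\end{array}\right.
$$

The state lies in $\mathbb R^n$ and $b$ takes values in $\mathbb R^{m_b}$. We call the elements of $\mathcal A$ *scenarios*. To lighten the notation we take $l$ scalar; further inequalities only add an index.

An equality imposed on all scenarios says that some quantity is insensitive to the uncertainty. For instance, with $\dot x=u_1+\alpha(x-u_2)$, $x(0)=0$ and $b=x-u_3$, all scenarios must follow one curve. The admissible controls are those with $u_2=u_3=\int_0^tu_1$. The relation $u_2=u_3$ is visible in no single scenario. It appears when two scenarios are compared and the result is differentiated.

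Vinter [18] proved a maximum principle for minimax problems with a compact metric space $\mathcal A$. Karamzin *et al.* [10] added state constraints, and Patzi Aquino, de Pinho and Silva [3] introduced mixed constraints. Each constraint qualification in [3] implies that the rows of the matrices

$$\nabla_u b(t,\bar x(t,\alpha),\bar u(t),\alpha),\qquad \alpha\in F,$$

are jointly linearly independent for every finite $F\subset\mathcal A$. These are $m_b|F|$ vectors in $\mathbb R^k$. Hence those qualifications force

$$m_b\,|\mathcal A|\le k, \tag{1.1}$$

and they cover no problem with an equality constraint and infinitely many scenarios. The authors of [3] ask for other regularity conditions and suggest conditions of constant rank.

Behind (1.1) lies a more basic question. Infinitely many equations are imposed on $k$ functions of time, and each equation has its own state, which remembers the past of the control. How many of these equations are needed? Call $F\subset\mathcal A$ *determining* for a class of controls if, in that class, the equality constraints for $\alpha\in F$ imply all the others. We prove the following.

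* Let the data be analytic, and let $\mathcal A$ have positive measure in a connected open set. Then almost every set of $k(n+1)+1$ scenarios is determining for analytic controls (Thm. 4.1). The number is sharp. It does not depend on the dimension of the parameter, on $m_b$, or on the singularities of the constraint.
* If each scenario also satisfies an observability condition, then almost every set of $2k(n+1)+2$ scenarios is determining for piecewise analytic controls with any number of pieces (Thm. 4.1). Without that condition, no finite set need be determining.
* Let each scenario be analytic and in triangular observability form, and fix a bound on controls and states. Then some finite set is determining for all measurable controls within that bound. Here $\mathcal A$ is arbitrary (Thm. 4.2).

Regularity conditions can therefore be placed on one finite system. In this way we obtain a maximum principle for smooth data, with equality multipliers concentrated on finitely many scenarios (Thm. 4.5). It assumes that the finite system is regular, of any index, and that the inequality satisfies a Mangasarian–Fromovitz condition.

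The closest earlier result is due to Sontag ([13], Thm. 1; see also [14]). If an analytic function depends on an unknown in $\mathbb R^r$ and on a test variable, then $r+1$ generic tests decide whether it vanishes for all tests. Applied to (PR), this gives $r+1$ scenarios for an $r$-parameter family of controls. The later developments [1, 2, 15] also concern finite-dimensional unknowns. Our unknown is infinite-dimensional, and so is the family of residuals $\alpha\mapsto b(t,x(t,\alpha),u(t),\alpha)$. The new point is that the *zero sets* in $\alpha$ are nevertheless governed by $k(n+1)$ parameters, after a possibly singular passage to the limit. Finite scenario sets are also used in [4, 12], where they give probabilistic or asymptotic guarantees. Here they reproduce the constraint exactly.

Several of our tools are classical. Lemma 3.3 adapts Sontag's dimension count. Lemma 3.2 uses the tangency step of the zero dynamics algorithm [9], and it is related to the order bounds for input-output equations in [19]. Triangular forms come from observation theory [8]. The separation argument for Theorem 4.5 follows Dubovitskii and Milyutin [6]. For a single scenario, see [5] on mixed constraints and [11] on constraints of higher index.

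Section 2 recalls the facts we use from real analytic geometry. Section 3 contains the hypotheses and three lemmas. Section 4 states the results and gives examples that mark their limits. The proofs are in Section 5.

## 2. PRELIMINARIES

We write $\mathbb B$ for a closed unit ball and $j^iu=(u,\dot u,\dots,u^{(i)})$. The data are defined for $t$ in an open interval containing $[0,T]$.

A *control* is a bounded measurable function $u:[0,T]\to\mathbb R^k$. We assume throughout that, for every control and every scenario, the state equation has a solution on $[0,T]$. A function is *analytic* on a compact set if it is real analytic on a neighbourhood of that set. A control is *piecewise analytic* if $[0,T]$ splits into finitely many compact intervals, on each of which it agrees a.e. with an analytic function.

**Definition 2.1.** A control $u$ *satisfies the constraint at* $\alpha$ if $b(t,x(t,\alpha),u(t),\alpha)=0$ a.e. A set $F\subset\mathcal A$ is *determining* for a class of controls if every control in the class that satisfies the constraint at each $\alpha\in F$ satisfies it at each $\alpha\in\mathcal A$.

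"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$, that is, globally subanalytic. We use the following facts [16, 17].

**Proposition 2.2.**

i) *An analytic function on a compact semialgebraic set is definable. Sets described by first-order formulas in definable sets are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.*

ii) *A definable subset of $\mathbb R^a\times\mathbb R^n$ is a finite disjoint union of definable $C^2$ submanifolds, called cells. They can be chosen, together with a partition of $\mathbb R^a$ into finitely many cells, so that each projects submersively onto a cell of that partition.*

iii) *Definable maps do not raise dimension. The dimension of a definable set is at most that of its projection plus the largest dimension of a fibre. If $S\neq\emptyset$ is definable, then $\dim(\overline S\setminus S)<\dim S$. A definable subset with empty interior in a definable $d$-manifold has dimension less than $d$.*

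iv) *A definable family of nonempty sets has a definable selection.*

A subset of $\mathbb R^a$ is *thin* if it lies in a countable union of definable sets of dimension less than $a$. Thin sets are Lebesgue null and meagre.

**Proposition 2.3** (Frisch [7]). *If $K\subset\mathbb R^a$ is compact and semianalytic, the ring $\mathcal O(K)$ of germs along $K$ of real analytic functions is Noetherian.*

**Definition 2.4.** Let $\kappa\in(0,\infty]$. An admissible control $\bar u$, with states $\bar x$, is a *minimizer of radius* $\kappa$ if, for some $\epsilon_0>0$, it minimizes the cost among the admissible controls with

$$\|u-\bar u\|_\infty\le\kappa,\qquad \sup_{t,\alpha}|x(t,\alpha)-\bar x(t,\alpha)|\le\epsilon_0. \tag{2.1}$$

## 3. HYPOTHESES AND AUXILIARY RESULTS

### 3.1. Hypotheses

Each result uses only the hypotheses named in its statement.

**H1)** $\mathcal A$ is a subset of positive Lebesgue measure of a connected open set $\Omega\subset\mathbb R^p$. The functions $f$, $b$ and $x_0$ are analytic in all their variables for $\alpha\in\Omega$, and solutions exist on $[0,T]$ for all such $\alpha$.

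If $u$ is analytic near $\tau$, let $W(u,\tau,\alpha)$ be the set of $x\in\mathbb R^n$ such that $b$ vanishes, for $t$ near $\tau$, along the solution of scenario $\alpha$ with $x(\tau)=x$.

**H2)** For all $\tau$ and $\alpha\in\Omega$, and all $u,u'$ analytic near $\tau$, the sets $W(u,\tau,\alpha)$ and $W(u',\tau,\alpha)$ are equal or disjoint.

This holds if each scenario is observable from the output $b$ for every analytic input, since $W$ then has at most one point. It also holds, without observability, for

$$f=A(t,\alpha)x+\phi(t,u,\alpha),\qquad b=C(t,\alpha)x+\chi(t,u,\alpha). \tag{3.1}$$

In that case each nonempty $W$ is a coset of a subspace that does not depend on $u$.

**H3)** For each $\alpha\in\mathcal A$, the functions $f(\cdot,\alpha)$ and $b(\cdot,\alpha)$ are analytic, and there are everywhere defined analytic functions $\psi_j(\cdot,\alpha)$ such that $b(t,x,u,\alpha)=0$ implies

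$$x_j=\psi_j(t,u,x_1,\dots,x_{j-1},f_1,\dots,f_{j-1},\alpha),\qquad j=1,\dots,n,$$

where $f_i=f_i(t,x,u,\alpha)$.

The model case is the triangular form

$$b=x_1-\phi_0(t,u,\alpha),\qquad f_j=x_{j+1}+\phi_j(t,x_1,\dots,x_j,u,\alpha)\quad(j<n),$$

with $f_n$ arbitrary. Neither H2) nor H3) compares two scenarios or restricts the rank of $\nabla_ub$.

**H4)** $\mathcal A$ is a compact metric space. The functions $x_0,f,b,l,g$ and their first derivatives in $(x,u)$ are continuous in all variables.

### 3.2. Constraint qualifications

These are needed only for Proposition 4.4 and Theorem 4.5. For a finite set $F\subset\mathcal A$, put $y=(x(\cdot,\beta))_{\beta\in F}$. Write the equations of these scenarios as $\dot y=f_F(t,y,u)$, $b_F(t,y,u)=0$.

**Definition 3.1.** A *regular reduction* for $F$ is a pair of analytic submanifolds $M\subset\mathbb R^{1+n|F|}$ and $Z\subset M\times\mathbb R^k$ such that:

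i) the projection $Z\to M$ is a surjective submersion, whose fibres we denote by $U(t,y)$;

ii) at every point of $Z$, $b_F=0$ and $(1,f_F)$ is tangent to $M$.

A control *lies in* $Z$ if $(t,y(t),u(t))$ belongs to a compact subset of $Z$ for a.e. $t$.

The usual way to find such a pair is to start with the whole space $M_0$ and set

$$Z_j=\{(t,y,u):\ (t,y)\in M_j,\ b_F=0,\ (1,f_F)\text{ tangent to }M_j\},\qquad M_{j+1}=\text{projection of }Z_j. \tag{3.2}$$

Existence of a regular reduction is thus a constant rank condition on the differentiated constraints of one finite system.

Let $\bar u$ lie in $Z$. Let $\Gamma$ be its essential graph, that is, the support of the image of Lebesgue measure under $t\mapsto(t,\bar u(t))$.

**(MF)** For each $(t,u)\in\Gamma$ there is a vector $h$, tangent to $U(t,\bar y(t))$ at $u$, such that $\nabla_ul(t,\bar x(t,\alpha),u,\alpha)\cdot h<0$ whenever $l(t,\bar x(t,\alpha),u,\alpha)=0$.

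### 3.3. Auxiliary results

The first lemma recognizes constrained trajectories from $n$ derivatives of the control. What matters is that the set $E$ does not depend on the control.

**Lemma 3.2.** *Assume H1). Let $Q\subset\Omega$ be a finite union of compact boxes and let $\rho>0$. There is a definable set $E\subset[0,T]\times Q\times\mathbb R^{k(n+1)}\times\rho\mathbb B$ with the following properties. Let $u$ be analytic on a compact interval $I\subset[0,T]$, with $|u|\le\rho$, and let $\alpha\in Q$.*

i) *If $x(\cdot)$ solves the equation of scenario $\alpha$ on $I$, with $|x|\le\rho$ and $b\equiv0$, then $(t,\alpha,j^nu(t),x(t))\in E$ for all but finitely many $t\in I$.*

ii) *For all but finitely many $t\in I$, $(t,\alpha,j^nu(t),x)\in E$ implies $x\in W(u,t,\alpha)$.*

*Moreover, $\mathcal W=\{(t,\alpha,x)\in I\times Q\times\rho\mathbb B: x\in W(u,t,\alpha)\}$ is compact and definable.*

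*Proof.* There is $\delta>0$ such that the solutions issuing from $I\times Q\times\rho\mathbb B$ exist on $[t-\delta,t+\delta]$ and depend analytically on all variables. The set $\mathcal W$ consists of the points for which $b$ vanishes on that whole interval. So it is compact and definable.

We construct sets $E_j$ with coordinates $(t,\alpha,\xi^0,\dots,\xi^j,x)$. Let

$$E_0=\{(t,\alpha,\xi^0,x)\in[0,T]\times Q\times\rho\mathbb B\times\rho\mathbb B:\ b(t,x,\xi^0,\alpha)=0\}.$$

Given $E_j$, decompose it as in Proposition 2.2 ii), with $x$ as the fibre variable. Let $E_{j+1}$ consist of the points $(t,\alpha,\xi^0,\dots,\xi^{j+1},x)$ such that $(t,\alpha,\xi^0,\dots,\xi^j,x)$ belongs to $E_j$ and the vector

$$(1,0,\xi^1,\dots,\xi^{j+1},f(t,x,\xi^0,\alpha)) \tag{3.3}$$

is tangent there to the cell containing it. These sets are definable. Put $E=E_n$.

i) The curve $t\mapsto(t,\alpha,j^ju(t),x(t))$ is definable, and its velocity is (3.3). Suppose it lies in $E_j$ for all but finitely many $t$. Then, outside a larger finite set, it stays locally in one cell, and its velocity is tangent to that cell. Assertion i) follows by induction.

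ii) Put

$$\gamma_j(t)=(t,\alpha,j^ju(t)),\qquad K^j=\{(t,x): t\in I,\ (\gamma_j(t),x)\in E_j\},$$

and let $\mathcal W_\alpha$ be the slice of $\mathcal W$ at $\alpha$. Note that $K^{j+1}\subset K^j$. We claim that, after deleting finitely many times,

$$\dim(K^j\setminus\mathcal W_\alpha)\le n-j. \tag{3.4}$$

For $j=n$ this proves ii).

Every interior point of $K^0\subset\mathbb R^{1+n}$ belongs to $\mathcal W_\alpha$, so (3.4) holds for $j=0$. Assume it for some $j<n$. Delete finitely many more times, so that $\gamma_j$ maps each remaining open interval $J$ into a single base cell. Over $J$, the set $K^j$ is the union of the sets

$$K_C=\{(t,x): t\in J,\ (\gamma_j(t),x)\in C\},$$

where $C$ runs over the cells of $E_j$ above that base cell.

Since $C$ projects submersively, $K_C$ is a $C^2$ manifold. A vector $(1,v)$ is tangent to it exactly when $(\dot\gamma_j(t),v)$ is tangent to $C$. Hence $K^{j+1}\cap K_C$ is the set where the field $(1,f(t,x,u(t),\alpha))$ is tangent to $K_C$.

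Suppose this field is tangent on an open subset of $K_C$. Then the solutions through that subset remain for a short time in $K_C$, where $b=0$. So the subset lies in $\mathcal W_\alpha$. Consequently $(K^{j+1}\cap K_C)\setminus\mathcal W_\alpha$ has empty interior in the manifold $K_C\setminus\mathcal W_\alpha$. That manifold has dimension at most $n-j$, which gives (3.4) for $j+1$. $\square$

The second lemma is a dimension count for limits of definable sets. Let $D\subset(0,1)\times\mathbb R^d\times\mathbb R^p$ be definable, and let $\theta(s)\in\mathbb R^d$ be defined for small $s>0$. We say that $\theta$ *isolates* a point $\alpha\in\mathbb R^p$ if both of the following hold:

(I) $(s,\theta(s),\alpha)\in D$ for all small $s>0$;

(II) for some $e\in\mathbb Q^p\setminus\{0\}$ and $\epsilon>0$, the closure of
$$\{(s,\lambda):\ |\lambda|\le\epsilon,\ (s,\theta(s),\alpha+\lambda e)\in D\}$$
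meets the line $s=0$ only at the origin.

**Lemma 3.3.** *The tuples $(\alpha_1,\dots,\alpha_{d+1})$ whose entries are all isolated by one curve $\theta$ form a thin set.*

*Proof.* Take such a tuple, with directions $e_i$ and numbers $\epsilon_i$. Write $\alpha_i=\omega_i+\lambda_i^0e_i$ with $\omega_i\perp e_i$. Choose compact intervals $L_i$ with rational endpoints such that

$$\lambda_i^0\in L_i\subset[\lambda_i^0-\epsilon_i,\lambda_i^0+\epsilon_i].$$

There are countably many choices of the $(e_i,L_i)$, so we may fix one.

By Proposition 2.2 iv), there are definable functions $\lambda_i(s,\theta,\omega_i)\in L_i$ such that $(s,\theta,\omega_i+\lambda_ie_i)\in D$ whenever some element of $L_i$ has this property. For $\omega=(\omega_1,\dots,\omega_{d+1})$, let $G_\omega$ be the image of the partial map

$$(s,\theta)\mapsto\big(s,\lambda_1(s,\theta,\omega_1),\dots,\lambda_{d+1}(s,\theta,\omega_{d+1})\big).$$

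It has dimension at most $d+1$ and lies in $\{s>0\}$. By Proposition 2.2 iii), the set $H_\omega=\{\lambda:(0,\lambda)\in\overline{G_\omega}\}$ has dimension at most $d$. Therefore the definable set $\{(\omega,\lambda):\lambda\in H_\omega\}$ has dimension at most

$$(d+1)(p-1)+d<(d+1)p.$$

For our tuple, $\lambda_i(s,\theta(s),\omega_i)$ is defined for small $s$ by (I), and it tends to $\lambda_i^0$ by (II). So $(\omega,\lambda^0)$ belongs to this set. $\square$

The third lemma parametrizes the controls lying in a regular reduction.

**Lemma 3.4.** *Assume H1) or H4), and let $(M,Z)$ be a regular reduction in which some control lies. There are an open neighbourhood $\mathcal U$ of $Z$ and an analytic map $R:\mathcal U\to\mathbb R^k$ with the following properties.*

i) *$R(t,y,u)=u$ on $Z$. For $m\in M$, the map $R(m,\cdot)$ sends the slice $\mathcal U_m$ into $U(m)$, and this slice is connected if $U(m)$ is.*

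ii) *Call a measurable function $w$ an input if $\dot y=f_F(t,y,R(t,y,w))$, with the initial value of (PR), has a solution on $[0,T]$ such that $(t,y(t),w(t))$ stays a.e. in a compact subset of $\mathcal U$. Then the control $u=R(t,y,w)$ generated by an input lies in $Z$.*

*Proof.* Consider the vector bundle of triples $(m,u,v)$ with $(m,u)\in Z$ and $v\perp T_uU(m)$. Because $Z\to M$ is a submersion, the map $(m,u,v)\mapsto(m,u+v)\in M\times\mathbb R^k$ is a local diffeomorphism along the zero section. As in the tubular neighbourhood theorem, it is a diffeomorphism on a set $\{|v|<\delta(m,u)\}$, with $\delta$ positive and continuous. Define $R(m,u+v)=u$. Extend $R$ off $M$ by composing with an analytic retraction of a neighbourhood of $M$ onto $M$. This gives i).

Along an input, the set of times with $(t,y(t))\in M$ contains $0$. It is closed, because $M$ is closed in the domain of the retraction. It is open by tangency and uniqueness of solutions. This gives ii). $\square$

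## 4. DETERMINING SETS AND NECESSARY CONDITIONS FOR THE PROBLEM (PR)

### 4.1. Finite determining sets

**Theorem 4.1.** *Assume H1).*

a) *Let $N=k(n+1)+1$. For all $(\alpha_1,\dots,\alpha_N)\in\mathcal A^N$ outside a thin set, $\{\alpha_1,\dots,\alpha_N\}$ is determining for analytic controls.*

b) *If H2) also holds, the same is true for piecewise analytic controls with $N=2k(n+1)+2$.*

The exceptional set is the same for all controls. Thus the scenarios may be drawn at random first, and the control may then be chosen with knowledge of them. Within the stated class of controls, imposing the equality only at these scenarios changes neither the admissible set nor the minimizers.

**Theorem 4.2.** *Let $\mathcal A$ be any set and assume H3). For every $\rho>0$ there is a finite set $F\subset\mathcal A$ that is determining for the measurable controls with $|u|\le\rho$ and $|x(\cdot,\beta)|\le\rho$, $\beta\in F$.*

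*Moreover, there are constants $C_\alpha$ such that the states $x,x'$ of any two such controls satisfying the constraints obey*

$$|x(t,\alpha)-x'(t',\alpha)|\le C_\alpha\sum_{\beta\in F}|x(t,\beta)-x'(t',\beta)|\qquad\text{for all }t,t',\alpha. \tag{4.1}$$

By (4.1), on the admissible set the state of every scenario is a Lipschitz function of finitely many states.

**Corollary 4.3.** *Assume H4), and let $f,b$ have the form (3.1). Suppose either that H1) holds, or that $A,C$ do not depend on $t$ and $\phi,\chi$ are analytic in $(t,u)$. Then, for every $\rho>0$, some finite set is determining for the measurable controls with $|u|\le\rho$.*

Regularity of the finite system can take the place of observability.

**Proposition 4.4.** *Assume H1), and let the finite set $F$ be determining for analytic controls. Let $(M,Z)$ be a regular reduction for $F$ with connected fibres. Then every measurable control lying in $Z$ satisfies the constraint at every $\alpha\in\mathcal A$.*

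### 4.2. The maximum principle

A bar over a function denotes evaluation along the minimizer. Put $Z_t=\{(y,u):(t,y,u)\in Z\}$, which is a manifold by Definition 3.1. We write $C^*(\mathcal A;\mathbb R^n)$ for the space of $\mathbb R^n$-valued Radon measures on $\mathcal A$.

**Theorem 4.5.** *Assume H4). Let $\bar u$ be a minimizer of radius $\kappa$ that lies in a regular reduction $(M,Z)$ for a finite set $F$, and assume (MF). Suppose either that the hypotheses of Proposition 4.4 hold, or that $F$ is determining for the controls satisfying (2.1).*

*Then there exist a Radon probability measure $\Lambda$ on $\mathcal A$, a bounded weakly\* measurable family of nonnegative Radon measures $\mu_t$ on $\mathcal A$, a Lipschitz map $P:[0,T]\to C^*(\mathcal A;\mathbb R^n)$, and bounded measurable functions $\zeta=(\zeta_\beta)_{\beta\in F}$ and $\eta$ such that, for a.e. $t$:*

i) *$-P(T)=\nabla_x\bar g\,\Lambda$, and $\Lambda$ is carried by the maximizers of $\bar g$;*

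ii) *$-\dot P(t)=\bar f_x^{\top}P(t)-\nabla_x\bar l\,\mu_t-\sum_{\beta\in F}\zeta_\beta(t)\,\delta_\beta$ in the weak\* sense;*

iii) *$\int_{\mathcal A}\bar f_u^{\top}dP(t)-\int_{\mathcal A}\nabla_u\bar l\,d\mu_t=\eta(t)$;*

iv) *$(\zeta(t),\eta(t))$ is normal to $Z_t$ at $(\bar y(t),\bar u(t))$, and $\mu_t$ is carried by $\{\alpha:\bar l(t,\alpha)=0\}$;*

v) *for every $v\in U(t,\bar y(t))$ with $|v-\bar u(t)|<\kappa$ and $\max_\alpha l(t,\bar x(t,\alpha),v,\alpha)<0$,*
$$\int_{\mathcal A} f(t,\bar x(t,\alpha),v,\alpha)\cdot P(t)(d\alpha)\le\int_{\mathcal A}\bar f(t,\alpha)\cdot P(t)(d\alpha).$$

For $\kappa<\infty$, Theorem 4.2 and Corollary 4.3 supply sets $F$ for the second alternative.

**Remark 4.6.** Suppose $f$ and $b$ are affine in $(x,u)$ and independent of $t$. Then the sets in (3.2) are affine and decreasing, so they stabilize at a regular reduction. By induction, every admissible control lies in it. Hence, for $\kappa<\infty$ and any compact metric $\mathcal A$, the only qualification left is (MF). That condition is void when there is no inequality constraint.

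### 4.3. Examples

**Example 4.7** (the number $k(n+1)+1$ is sharp). Let $n,k\ge1$, and let $\mathcal A$ be a ball in $\mathbb R^k\times\mathbb R^{n+1}$, with points $\alpha=(a,\beta_0,\dots,\beta_n)$. Consider

$$\dot x_i=x_{i+1}\quad(1\le i\le n),\qquad x(0)=0,$$

where $x_{n+1}$ stands for $a\cdot u$.

The operator $t^i\,d^i/dt^i$ multiplies $t^q$ by a polynomial in $q$ of degree $i$. By interpolation, there are constants $\gamma_{ji}$ such that $\sum_{i=0}^n\gamma_{ji}t^i\,d^i/dt^i$ sends $t^{n+m}$ to $\delta_{jm}t^{n+m}$ for $0\le j,m\le n$. Put

$$b=\sum_{j=0}^n\beta_j\,t^{n-j}\sum_{i=0}^n\gamma_{ji}\,t^ix_{i+1}-t^{2n}.$$

This system is affine in $(x,u)$ and satisfies H1) and H2). For $c_0,\dots,c_n\in\mathbb R^k$, the polynomial control $u=\frac{d^n}{dt^n}\sum_mc_mt^{n+m}$ gives

$$b=t^{2n}\Big(\sum_{j=0}^n\beta_j\,a\cdot c_j-1\Big).$$

The tensors $\beta\otimes a$ span $\mathbb R^{k(n+1)}$, so for almost every choice of $k(n+1)$ scenarios they form a basis. We can then choose the $c_j$ so that the constraint holds at these scenarios. It fails at almost every other scenario, because the bracket is a nonzero polynomial in $\alpha$.

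**Example 4.8** (H2) and H3) cannot be omitted). Take $\mathcal A=[0,1]$, $T=2$ and

$$\dot x=\alpha x+u_1,\qquad x(0)=0,\qquad b=u_2x.$$

Given a finite set $F$, choose a nonzero polynomial $\pi$ with $\int_0^1e^{-\alpha s}\pi(s)\,ds=0$ for $\alpha\in F$. Let $u=(\pi,0)$ on $[0,1]$ and $u=(0,1)$ on $(1,2]$.

This control, and every nonzero multiple of it, satisfies the constraint exactly at the zeros of that integral. These include $F$, but only finitely many lie in $[0,1]$. So no finite set is determining, even for small controls with two polynomial pieces.

**Example 4.9** (inequalities behave differently). Take $\mathcal A=[0,1]$, $T=1$, no equality constraint, and

$$\dot x=u,\qquad x(0)=0,\qquad l=u+x-(t-\alpha)^2,\qquad g=-x.$$

For a finite set $F$, the analytic control with $u+x=\prod_{\beta\in F}(t-\beta)^2$ satisfies the inequality at the scenarios of $F$ and at no others.

The full constraint is $\dot x+x\le0$, so $\bar u=0$ is optimal. The conclusions of Theorem 4.5 hold with $F=\emptyset$, any $\Lambda$, and

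$$\mu_t=e^{t-1}\delta_t,\qquad P(t)=\Lambda-e^{\alpha-1}\mathbf 1_{[t,1]}(\alpha)\,d\alpha.$$

No single finite measure dominates almost all the $\mu_t$. This is why our multipliers differ in form from those of [3], Theorem 4.4, which fails as stated in this example. Its hypotheses hold, and it would give the costate $e^{t-1}$ and the inequality multiplier $-e^{t-1}$ for $\Lambda$-a.e. $\alpha$. Its slackness condition would then read $\int(t-\alpha)^2d\Lambda(\alpha)=0$ for a.e. $t$, which is impossible.

## 5. PROOFS OF THE MAIN RESULTS

### 5.1. Proof of Theorem 4.1

Let $Q$ range over the finite unions of compact rational boxes in $\Omega$, and let $\rho$ range over the positive integers. For each of these countably many pairs, fix a set $E$ as in Lemma 3.2.

**Part a).** Put $d=k(n+1)$ and

$$D=\{(s,\xi,\alpha):\ 0<s<1,\ \exists x\ \ (s,\alpha,\xi,x)\in E,\ |x-x_0(\alpha)|\le\sqrt s\}.$$

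Let $(\alpha_1,\dots,\alpha_{d+1})$ lie outside the thin sets that Lemma 3.3 attaches to all these sets $D$. Let $u$ be analytic near $0$, and put

$$\mathcal S=\{\alpha\in\Omega:\ x_0(\alpha)\in W(u,0,\alpha)\}.$$

We show that if $\mathcal S$ contains every $\alpha_i$, then $\mathcal S=\Omega$. Part a) then follows by analytic continuation in $t$.

Suppose $\mathcal S\ne\Omega$. The set $\mathcal S$ is the common zero set of the Taylor coefficients at $t=0$ of $b(t,x(t,\alpha),u(t),\alpha)$, and these are analytic in $\alpha$. So some analytic function $\varphi\not\equiv0$ on $\Omega$ vanishes on $\mathcal S$.

Choose $Q$ containing the $\alpha_i$ in its interior. Choose $\rho$ and $I=[0,\delta]$ so that $u$ and the $x(\cdot,\alpha_i)$ are analytic and bounded by $\rho$ on $I$. We claim that $\theta(s)=j^nu(s)$ isolates each $\alpha_i$. This will contradict the choice of the tuple.

Condition (I) follows from Lemma 3.2 i), since $|x(s,\alpha_i)-x_0(\alpha_i)|=O(s)$.

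To prove (II), choose $e\in\mathbb Q^p\setminus\{0\}$ at which the lowest nonzero homogeneous term of the Taylor series of $\varphi$ at $\alpha_i$ does not vanish. Write $\alpha(\lambda)=\alpha_i+\lambda e$. For small $\epsilon$,

$$\alpha(\lambda)\in Q\setminus\mathcal S\qquad\text{for }0<|\lambda|\le\epsilon. \tag{5.1}$$

Let $\Xi$ be the set of $(s,\lambda)\in(0,\delta]\times[-\epsilon,\epsilon]$ for which some $x$ satisfies

$$(s,\alpha(\lambda),j^nu(s),x)\in E,\qquad x\notin W(u,s,\alpha(\lambda)).$$

This set is definable. By Lemma 3.2 ii), its fibre over each $\lambda$ is finite. Hence $\dim\Xi\le1$, and $\overline\Xi\setminus\Xi$ is finite. After decreasing $\epsilon$, we may assume that $\overline\Xi$ contains no point $(0,\lambda)$ with $0<|\lambda|\le\epsilon$.

Suppose now that $(s_\nu,\lambda_\nu)\to(0,\lambda)$, where $\lambda\neq0$, $|\lambda_\nu|\le\epsilon$ and $(s_\nu,\theta(s_\nu),\alpha(\lambda_\nu))\in D$. Let $x_\nu$ be points provided by the definition of $D$. For large $\nu$ we have $(s_\nu,\lambda_\nu)\notin\Xi$, so $(s_\nu,\alpha(\lambda_\nu),x_\nu)\in\mathcal W$. Also $x_\nu\to x_0(\alpha(\lambda))$. Since $\mathcal W$ is closed, $\alpha(\lambda)\in\mathcal S$, contrary to (5.1). This proves (II), and with it part a).

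**Part b).** Put $d=2k(n+1)+1$ and $\theta=(\tau,\xi^-,\xi^+)$. Let $D$ be the set of $(s,\theta,\alpha)$, $0<s<1$, for which there are $x^-,x^+$ with

$$(\tau+s,\alpha,\xi^\pm,x^\pm)\in E,\qquad |x^+-x^-|\le\sqrt s.$$

Exclude the thin sets attached to these sets $D$. Exclude also the tuples whose first $k(n+1)+1$ entries were excluded in part a).

Let $u$ be piecewise analytic and satisfy the constraint at $\alpha_1,\dots,\alpha_{d+1}$. By the proof of a), all scenarios in $\Omega$ satisfy the constraint on the first piece. Suppose they do so up to a switching time $\tau$. Let $u^-$ and $u^+$ be the analytic continuations, to a neighbourhood of $\tau$, of the two adjacent pieces. Then $x(\tau,\alpha)\in W(u^-,\tau,\alpha)$ for every $\alpha$. By H2), the set of scenarios that satisfy the constraint on the next piece is

$$\mathcal S=\{\alpha: x(\tau,\alpha)\in W(u^+,\tau,\alpha)\}=\{\alpha: W(u^-,\tau,\alpha)\cap W(u^+,\tau,\alpha)\ne\emptyset\}. \tag{5.2}$$

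Suppose $\mathcal S\ne\Omega$. Since $x(\tau,\cdot)$ is analytic, the first description in (5.2) again yields $\varphi$, $e$ and (5.1). Choose $Q$, $\rho$ and $I=[\tau,\tau+\delta]$ as before, for both controls, and put

$$\theta(s)=\big(\tau,\ j^nu^-(\tau+s),\ j^nu^+(\tau+s)\big).$$

The solutions issuing from $x(\tau,\alpha_i)$ under $u^-$ and $u^+$ both satisfy the constraint, and they differ by $O(s)$ at time $\tau+s$. This gives (I).

For (II), form the set $\Xi$ for each of $u^-$ and $u^+$, with $\tau+s$ in place of $s$, and decrease $\epsilon$ as above. Along a sequence $(s_\nu,\lambda_\nu)\to(0,\lambda)$ with $\lambda\ne0$, the points $x_\nu^\pm$ eventually belong to $W(u^\pm,\tau+s_\nu,\alpha(\lambda_\nu))$. They are bounded, so along a subsequence they have a common limit. That limit lies in both sets $W(u^\pm,\tau,\alpha(\lambda))$. By the second description in (5.2), $\alpha(\lambda)\in\mathcal S$, contrary to (5.1).

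Thus $\theta$ isolates every $\alpha_i$, which was excluded. Hence $\mathcal S=\Omega$, and induction on the pieces completes the proof. $\square$

### 5.2. Proofs of Theorem 4.2 and Corollary 4.3

For a finite set $G\subset\mathcal A$, put $K_G=[0,T]\times\rho\mathbb B\times(\rho\mathbb B)^G$. Call a control *$G$-admissible* if it satisfies the constraint at each $\beta\in G$ and

$$z(t)=\big(t,u(t),(x(t,\beta))_{\beta\in G}\big)\in K_G\quad\text{a.e.}$$

If $G\subset G'$, we regard $\mathcal O(K_G)$ as a subring of $\mathcal O(K_{G'})$.

We build a candidate for each trajectory, one component at a time. More precisely, we construct finite sets $\emptyset=G_0\subset G_1\subset\dots\subset G_n$ and functions $X_j^\alpha,V_j^\alpha\in\mathcal O(K_{G_j})$. For every $G_j$-admissible control and every $\alpha\in\mathcal A$, they will have two properties.

(A) $X_j^\alpha(z(t))$ agrees a.e. with a Lipschitz function $\sigma_j(t,\alpha)$ such that $\sigma_j(0,\alpha)=x_{0,j}(\alpha)$ and $\dot\sigma_j(t,\alpha)=V_j^\alpha(z(t))$ a.e.

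(B) If the control satisfies the constraint at $\alpha$, then $\sigma_j(\cdot,\alpha)=x_j(\cdot,\alpha)$.

Suppose this has been done for the indices below $j$. Put $K=K_{G_{j-1}}$ and

$$X_j^\alpha=\psi_j(t,u,X_1^\alpha,\dots,X_{j-1}^\alpha,V_1^\alpha,\dots,V_{j-1}^\alpha,\alpha)\in\mathcal O(K).$$

If a $G_{j-1}$-admissible control satisfies the constraint at $\alpha$, then H3) and the induction hypothesis give

$$X_j^\alpha(z(t))=x_j(t,\alpha)\quad\text{a.e.} \tag{5.3}$$

Apply Proposition 2.3 to $K\times K$ and to $K$. It provides a finite set $H\subset\mathcal A$ such that, for every $\alpha$,

$$X_j^\alpha(z)-X_j^\alpha(z')=\sum_{\beta\in H}a_\beta^\alpha(z,z')\big(X_j^\beta(z)-X_j^\beta(z')\big), \tag{5.4}$$

$$X_j^\alpha(z)-x_{0,j}(\alpha)=\sum_{\beta\in H}c_\beta^\alpha(z)\big(X_j^\beta(z)-x_{0,j}(\beta)\big). \tag{5.5}$$

The coefficients are analytic, hence bounded, on $K\times K$ and on $K$ respectively.

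Put $G_j=G_{j-1}\cup H$ and take a $G_j$-admissible control. Then (5.3) holds for all $\beta\in H$ on a set $\mathcal T$ of full measure, and the functions $x_j(\cdot,\beta)$ are Lipschitz. By (5.4), $X_j^\alpha(z(\cdot))$ is Lipschitz on $\mathcal T$. It therefore extends to a Lipschitz function $\sigma_j(\cdot,\alpha)$. Letting $t\to0$ in (5.5) gives its initial value.

At almost every $t\in\mathcal T$, the functions $\sigma_j(\cdot,\alpha)$ and $x_j(\cdot,\beta)$ are differentiable, the state equations for $\beta\in H$ hold, and $u$ is approximately continuous. Choose $t'\to t$ in $\mathcal T\setminus\{t\}$ with $u(t')\to u(t)$, and divide (5.4) by $t-t'$. We obtain

$$\dot\sigma_j(t,\alpha)=\sum_{\beta\in H}a_\beta^\alpha(z(t),z(t))\,f_j(t,x(t,\beta),u(t),\beta).$$

The right-hand side defines $V_j^\alpha\in\mathcal O(K_{G_j})$. This proves (A), and (B) is (5.3).

Write $X^\alpha=(X^\alpha_j)_j$ and $V^\alpha=(V^\alpha_j)_j$. Consider the ideal of $\mathcal O(K_{G_n})$ generated by the components of

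$$\big(V^\alpha-f(t,X^\alpha,u,\alpha),\ \ b(t,X^\alpha,u,\alpha)\big),\qquad\alpha\in\mathcal A. \tag{5.6}$$

It is already generated by those with $\alpha$ in a finite set $H'$. Put $F=G_n\cup H'$.

Along an $F$-admissible control, (A) and (B) show that (5.6) vanishes a.e. for $\alpha\in H'$. So it vanishes a.e. for every $\alpha$. Thus $\sigma(\cdot,\alpha)$ solves the initial value problem of scenario $\alpha$ and satisfies the constraint. By uniqueness it equals $x(\cdot,\alpha)$, so $F$ is determining.

Finally, apply (5.4) with $z$ and $z'$ taken from two $F$-admissible controls. This gives (4.1) for almost all $t,t'$, and continuity gives it for all. $\square$

*Proof of Corollary 4.3.* Put $C_0=C$ and $C_{j+1}=\partial_tC_j+C_jA$. There is $q\ge1$ such that

$$C_q=\sum_{j<q}B_j(t,\alpha)C_j,$$

with $B_j$ analytic in $t\in[0,T]$. In the time-invariant case this is the Cayley–Hamilton theorem. Under H1), take a finite union of compact boxes $Q$ with $\mathcal A\subset Q\subset\Omega$, and use the fact that $\mathcal O([0,T]\times Q)^n$ is a Noetherian module.

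The variables $z_j=C_jx$, $0\le j<q$, satisfy

$$\dot z_j=z_{j+1}+C_j\phi\quad(j<q-1),\qquad \dot z_{q-1}=\sum_{j<q}B_jz_j+C_{q-1}\phi,\qquad b=z_0+\chi.$$

This system satisfies H3). By Gronwall's inequality, its states are bounded uniformly in $\alpha$ when $|u|\le\rho$. Theorem 4.2 applies. $\square$

### 5.3. Proof of Proposition 4.4

A control lying in $Z$ is an input, in the sense of Lemma 3.4, and it generates itself. Call an input *good* if the control it generates satisfies the constraint at every $\alpha$. We show that all inputs are good.

Let $w$ be an input with solution $y$. Suppose $w_\nu\to w$ in $L^1$, with $(t,y(t),w_\nu(t))$ in a fixed compact subset of $\mathcal U$. By Gronwall's inequality, $w_\nu$ is an input for large $\nu$, and the generated controls converge boundedly in $L^1$. For each $\alpha$ the states then converge uniformly, and the residuals $b$ converge in $L^1$. So $w$ is good if the $w_\nu$ are good. We use this observation three times.

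First, a polynomial input generates an analytic control that lies in $Z$. This control satisfies the constraint on $F$, so the input is good. By uniform approximation, continuous inputs are good.

Second, let an input be a step function. At each jump $\tau$, join its two values by a path in the connected open set $\mathcal U_{(\tau,y(\tau))}$, and traverse this path during a shrinking time interval. This gives continuous approximations of the required kind. So step inputs are good.

Third, let $w$ be any input, with $(t,y(t),w(t))$ a.e. in a compact set $K\subset\mathcal U$. Divide $[0,T]$ into $\nu$ equal intervals $I_i$. Choose $t_i\in I_i$ with $(t_i,y(t_i),w(t_i))\in K$ and

$$\int_{I_i}|w(t)-w(t_i)|\,dt\le\frac1{|I_i|}\int_{I_i}\int_{I_i}|w(t)-w(s)|\,dt\,ds.$$

The step functions with values $w(t_i)$ converge to $w$ in $L^1$, by continuity of translations. The corresponding points $(t,y(t),w_\nu(t))$ approach $K$ uniformly. So $w$ is good. $\square$

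### 5.4. Proof of Theorem 4.5

Let $X=C(\mathcal A;\mathbb R^n)$. For $x\in X$ and $y=(x(\beta))_{\beta\in F}$, put

$$\tilde f(t,x,w)(\alpha)=f(t,x(\alpha),R(t,y,w),\alpha),$$

and define $\tilde l$ in the same way. Both maps are continuously differentiable in $(x,w)$. Under either alternative of the theorem, every input whose generated control obeys (2.1) satisfies *all* the equality constraints. We may therefore vary $w$ freely. Unless other arguments are shown, $\tilde f$, $\tilde l$ and their derivatives are evaluated along the minimizer, or at the corresponding point of $\Gamma$.

*Step 1: variations.* A *needle* is a pair $(J,v)$, with $J\subset[0,T]$ measurable and $v\in\mathbb R^k$, such that the points $(t,\bar y(t),v)$, $t\in J$, lie in a compact subset of $\mathcal U$ and

$$\sup_{t\in J,\ \alpha}\tilde l(t,\bar x(t),v)(\alpha)<0,\qquad \sup_{t\in J}|R(t,\bar y(t),v)-\bar u(t)|<\kappa.$$

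Take $h\in C(\Gamma;\mathbb R^k)$, finitely many needles $(J_i,v_i)$ and weights $c_i\ge0$. Put

$$\Delta_i(t)=\mathbf 1_{J_i}(t)\big(\tilde f(t,\bar x(t),v_i)-\tilde f(t,\bar x(t),\bar u(t))\big),\qquad \Psi(t)=\tilde f_w\,h(t,\bar u(t))+\sum_ic_i\Delta_i(t).$$

Let $\xi:[0,T]\to X$ solve $\dot\xi=\tilde f_x\xi+\Psi$, $\xi(0)=0$.

For small $\epsilon$, choose disjoint periodic sets of densities $\epsilon c_i$, and let $S_i$ be their intersections with $J_i$. If the period is small enough, the Riemann–Lebesgue lemma gives

$$\sup_t\Big\|\int_0^t(\mathbf 1_{S_i}-\epsilon c_i)\Delta_i\,ds\Big\|\le\epsilon^2.$$

Let $w_\epsilon=v_i$ on $S_i$, and $w_\epsilon=\bar u+\epsilon h(t,\bar u)$ elsewhere. By Gronwall's inequality, $w_\epsilon$ is an input, its states are $\bar x+\epsilon\xi+o(\epsilon)$ uniformly, and (2.1) holds. On the sets $S_i$ the inequality constraint holds strictly.

*Step 2: separation.* Let $\mathcal A_0$ be the set of maximizers of $\bar g$. Let $\mathcal D\subset\Gamma\times\mathcal A$ be the compact set where $l=0$. No variation can satisfy both

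$$\nabla_x\bar g\cdot\xi(T)<0\ \text{ on }\mathcal A_0\qquad\text{and}\qquad \tilde l_x\xi+\tilde l_wh<0\ \text{ on }\mathcal D.$$

Otherwise, for small $\epsilon$, $w_\epsilon$ would generate an admissible control of smaller cost.

These pairs of functions form a convex cone in $C(\mathcal A_0)\times C(\mathcal D)$. By the Hahn–Banach theorem, there are nonnegative measures $\Lambda$ on $\mathcal A_0$ and $\mu$ on $\mathcal D$, not both zero, such that every variation satisfies

$$\int\nabla_x\bar g\cdot\xi(T)\,d\Lambda+\int(\tilde l_x\xi+\tilde l_wh)\,d\mu\ge0.$$

Let $\Phi(s,t)$ be the evolution operator of $\tilde f_x$ on $X$. Define $P(t)\in X^*$ by

$$\langle P(t),x\rangle=-\int\nabla_x\bar g\cdot\Phi(T,t)x\,d\Lambda-\int_{\{s>t\}}\tilde l_x\Phi(s,t)x\;d\mu(s,u,\alpha). \tag{5.7}$$

By Fubini's theorem, the last inequality becomes

$$\int_0^T\langle P(t),\Psi(t)\rangle\,dt\le\int\tilde l_wh\,d\mu. \tag{5.8}$$

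Without needles this is an equality, since $h$ may be replaced by $-h$.

*Step 3: bounds on the multipliers.* At points of $Z$, the derivative $R_w$ is the identity on the tangent space of the fibre. So (MF), compactness and a partition of unity give $h_0\in C(\Gamma;\mathbb R^k)$ with $\tilde l_wh_0\le-1$ on $\mathcal D$. Taking $h=\varphi h_0$ in (5.8), with $\varphi\ge0$ continuous, we get

$$\int\varphi\,d\mu\le c\int_0^T\varphi(t,\bar u(t))\,\|P(t)\|\,dt$$

for a constant $c$. By disintegration, $\mu=\int_0^T\delta_{(t,\bar u(t))}\otimes\mu_t\,dt$, where $\mu_t$ is carried by the active scenarios and $\|\mu_t\|\le c\|P(t)\|$.

Now (5.7) and Gronwall's inequality give $\|P(t)\|\le c'\|\Lambda\|$. Hence $\Lambda\ne0$, and we normalize it to a probability measure. By (5.7), $P$ is Lipschitz and satisfies i). By (5.7) and (5.8), for a.e. $t$,

$$-\dot P=\tilde f_x^{\,*}P-\tilde l_x^{\,*}\mu_t,\qquad \tilde f_w^{\,*}P-\tilde l_w^{\,*}\mu_t=0. \tag{5.9}$$

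*Step 4: return to the original data.* Define $\eta$ by iii), and put $\zeta=-R_y^\top\eta$. By the chain rule, the first equation in (5.9) is ii), and the second is $R_w^\top\eta=0$. Hence $(\zeta,\eta)$ is the gradient of the function $(y,u)\mapsto\eta\cdot(u-R(t,y,u))$. This function vanishes on $Z_t$, which proves iv).

Finally, take $h=0$ and one needle in (5.8). Since $J$ is arbitrary, for each $v\in\mathbb Q^k$ we obtain

$$\langle P(t),\tilde f(t,\bar x(t),v)-\tilde f(t,\bar x(t),\bar u(t))\rangle\le0$$

at almost every $t$ for which $(t,\bar y(t),v)\in\mathcal U$ and the two strict inequalities defining a needle hold. These conditions are open in $v$. So the inequality extends by continuity to all $v$ satisfying them, outside a single null set of times. Since $R(t,\bar y(t),v)=v$ on $U(t,\bar y(t))$, this proves v). $\square$

## 6. CONCLUSION

For analytic data satisfying H1) and analytic controls, a mixed equality constraint imposed on a continuum of scenarios is equivalent to its restriction to $k(n+1)+1$ generic scenarios, and this number is sharp. Finite reduction extends to piecewise analytic controls under H2), and to measurable controls under H3) and a priori bounds. It can fail when a switch of the control exposes a previously unobserved state, and it can fail for inequalities. Where it holds, the regularity needed for a maximum principle can be imposed on one finite system.

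We do not know the best number in Theorem 4.1 b), which lies between $k(n+1)+1$ and $2k(n+1)+2$. Nor do we know whether H1) and H2) alone give finite determining sets for measurable controls. Theorem 4.5 has been proved for smooth data and free endpoints; the nonsmooth data and endpoint sets considered in [3] remain to be included.
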